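# The Hidden Objective of Projection-Based Load Balancing in Networks Serving Bursty Inelastic Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the joint congestion control and load-balancing algorithm of Li, Eryilmaz, Ying, and Shroff. In it, an inelastic source adjusts its packet counts on several routes and projects them onto a simplex whose size is the random number of new arrivals. We give this update a gain $\eta$, which is 1 in the original algorithm, and ask which problem it then solves. We first show that under fixed prices it decouples into Lindley recursions, for any number of routes. Its stationary means minimize the routing cost plus an explicit convex penalty on uneven splits, which is determined by the arrival process. We then close the loop on an arbitrary topology, assuming strongly concave utilities and strictly supportable, i.i.d., integer-valued arrivals of finite variance. The elastic rates have long-run mean-square error at most $B/K$ around the maximizer of utility minus $1/(\eta K)$ times the penalty. Here $K$ is the aggressiveness of the elastic flows, and $B$ depends on neither $\eta$ nor $K$. Hence the algorithm becomes optimal as $K\to\infty$ if $\eta K\to\infty$. We prove the converse for unbounded arrivals under a nondegeneracy condition. With Poisson arrivals, the gain that discretizes the fluid algorithm leads to static equal splitting whenever that split is supportable. Finally, we extend the large-$K$ limit at fixed $\eta K$ to stationary ergodic arrivals.**

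***Index Terms*—Congestion control, fluid models, inelastic traffic, load balancing, random projections.**

## I. Introduction

Network controllers are often designed in two steps. One first solves a deterministic utility maximization problem by a primal or dual method, and then runs that method on the stochastic network, with queue lengths as prices (e.g., [2]–[5]). Li, Eryilmaz, Ying, and Shroff [1] take this route for networks shared by elastic flows and multipath inelastic flows. Their fluid algorithm moves inelastic traffic toward routes with shorter queues. Their stochastic algorithm also corrects the split in each slot, so that it adds up to the number of packets that actually arrived. They show that the elastic rates then have mean-square error $O(1/K)$, where $K$ is a design parameter.

However, the two algorithms run at very different speeds. Relative to the prices, the stochastic load balancer of [1] is $K^2$ times faster than a discretization of the fluid one. This raises a question: *what does the stochastic algorithm optimize if its load balancer is slowed down?* One might expect the same optimum, reached more smoothly. We show that the correction for random arrivals changes the objective, and we compute the new objective exactly.

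The corrected update is a gradient step followed by a projection onto a random set. The analyses of such methods in [6] and [7] assume that the sets have a common point, whereas simplices of different sizes are disjoint. For disjoint sets, there are results on convergence to invariant measures [8], but an objective function is not to be expected in general. Even the limit cycles of periodic projections onto three convex sets admit no universal variational description [9]. In the networking literature, [10] locates the backlog near a Lagrange multiplier of the unmodified problem, for controllers with no state besides the queues. The multipath algorithms of [11] and [12] update routing fractions, so their constraint sets do not move. In [13] and [14], extra terms are added deliberately to damp oscillations. The penalty found here is instead produced by the traffic, and to our knowledge it has not been identified before.

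Our contributions are as follows.

- An exact solution of the load balancer under fixed prices, and an explicit convex penalty that characterizes its stationary means.
- A closed-loop error bound, uniform over all gains, around the solution of the penalized problem. It assumes strongly concave utilities and strictly supportable i.i.d. integer arrivals of finite variance. At unit gain it recovers the rate bound of [1].
- A description of the penalized solution for large and small gains, with a sharp optimality threshold for nondegenerate networks with unbounded i.i.d. arrivals.
- An asymptotic extension to stationary ergodic arrivals, and an example in which capping one route leaves the load balancer with no such objective.

Section II gives the model. Section III treats fixed prices first and then the full network. Section IV contains the extension and the counterexample, Section V solves a small network, and Section VI concludes.

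## II. System Model and Objectives

We use the slotted, link-centric model of [1], in which injected traffic reaches all links of its route at once and may be split fractionally. The vector of link capacities is $\mathbf c$. Norms are Euclidean.

*Inelastic Flow:* Flow $i$ has $m_i$ routes and generates $A_i[t]$ packets in slot $t$. It injects a vector $\mathbf x_i[t]\in\Delta_{A_i[t]}$, where

$$\Delta_\sigma:=\Big\{\mathbf x\ge 0:\ \sum_r x^{(r)}=\sigma\Big\}.$$

Let $\mathbf x_I[t]$ collect these vectors, and let $H$ be the link-route incidence matrix of the inelastic flows.

*Elastic Flow:* Flow $e$ has one nonempty route, a utility $U_e$, and a rate $x_e[t]\in[0,M]$, where $M>\max_l c_l$. Let $\mathbf x_E[t]$ collect these rates, and let $R$ be the elastic routing matrix.

*Assumption 1:* The nonnegative process $\mathbf A[t]=(A_i[t])_i$, $t\in\mathbb Z$, is stationary and ergodic, with $a_i:=\mathbb E A_i[0]>0$ and $\mathbb E A_i[0]^2<\infty$.

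We write $b_i:=\operatorname{ess\,inf}A_i[0]$ for the smallest batch of flow $i$. A *split* is an element of $\prod_i\Delta_{a_i}$, and it is *supportable* if $H\mathbf x_I\le\mathbf c$.

*Assumption 2:* Some split satisfies $H\mathbf x_I<\mathbf c$.

*Assumption 3:* Each $U_e$ is increasing and twice differentiable on $(0,M]$, with $U_e''\le-\mu<0$. We set $U_e(0):=U_e(0+)$, which may be $-\infty$.

*Assumption 4:* The vectors $\mathbf A[t]$ are i.i.d. and integer-valued. In particular, $\pi_i:=\mathbb P(A_i[0]=b_i)>0$.

Assumptions 1–3 hold throughout. Assumption 4 is the packet arrival model of [1], and it is used only where stated.

**Joint Congestion Control and Load-Balancing Algorithm With Gain $\eta$:**

- Queue evolution:
$$\mathbf p[t+1]=\big(\mathbf p[t]+R\mathbf x_E[t]+H\mathbf x_I[t]-\mathbf c\big)^+.\tag{1}$$
- Congestion control, with $q_e[t]=(R^T\mathbf p[t])_e$:
$$x_e[t]=\arg\max_{0\le x\le M}\{KU_e(x)-q_e[t]\,x\}.\tag{2}$$
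- Load balancing, with $\mathbf q_i[t]$ the block of $H^T\mathbf p[t]$ that belongs to flow $i$:
$$\mathbf x_i[t+1]=\Pi_{A_i[t+1]}\big(\mathbf x_i[t]-\eta\,\mathbf q_i[t]\big).\tag{3}$$

Here $\Pi_\sigma$ is the Euclidean projection onto $\Delta_\sigma$. It has the form $\Pi_\sigma(\mathbf v)=(\mathbf v-\lambda\mathbf 1)^+$, with $\lambda$ chosen to give total $\sigma$ [15]. The vector $\mathbf p[0]\ge0$ is deterministic, and $\mathbf x_I[0]$ is a function of $\mathbf A[0]$. Priority service does not affect (1)–(3).

*Remark:* The algorithm of [1] is the case $\eta=1$. With $\eta=1/K$, both controllers read the same price $\mathbf p/K$. With $\eta=1/K^2$, both $\mathbf p/K$ and $\mathbf x_I$ move with step $1/K$, and for constant arrivals (1)–(3) is the Euler scheme of the fluid algorithm of [1].

The benchmark in [1] is the following problem.

**Fluid Network Optimization (FNO) Problem:** Maximize $U(\mathbf x_E):=\sum_eU_e(x_e)$ over elastic rates $\mathbf x_E$ and splits $\mathbf x_I$, subject to $R\mathbf x_E+H\mathbf x_I\le\mathbf c$.

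Its elastic solution $\mathbf x_E^*$ is unique, but its optimal split need not be.

*Definition 1 (Long-Run Average):* For a process $Z[t]$, let

$$\langle Z\rangle:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E Z[t].$$

We have two objectives: to locate the operating point of (1)–(3) for every $\eta$, and to decide when it approaches $\mathbf x_E^*$.

## III. The Problem Solved by the Joint Algorithm

### A. Fixed-Price Model

We first consider one inelastic flow facing constant route prices $\mathbf q$, and we drop the index $i$. With $\mathbf v=-\eta\mathbf q$, the update is

$$\mathbf x[t+1]=\Pi_{A[t+1]}(\mathbf x[t]+\mathbf v).\tag{4}$$

For a vector $\mathbf v\in\mathbb R^m$ with sorted entries $v_1\ge\dots\ge v_m$, define its *gaps*

$$G_j(\mathbf v):=\sum_{r=1}^{j}(v_r-v_{j+1}),\qquad j=1,\dots,m-1.$$

Two vectors are *similarly ordered* if one permutation sorts both. On the cone $\mathcal C$ of nonincreasing vectors, $G_j$ is the inner product with the Helmert vector $(1,\dots,1,-j,0,\dots,0)$. These vectors are orthogonal to each other and to $\mathbf 1$. Hence similarly ordered vectors satisfy

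$$\mathbf v\cdot\mathbf x=\frac{(\mathbf 1\cdot\mathbf v)(\mathbf 1\cdot\mathbf x)}m+\sum_{j=1}^{m-1}\frac{G_j(\mathbf v)G_j(\mathbf x)}{j(j+1)}.\tag{5}$$

With $G_0=0$, we have $G_j(\mathbf v)-G_{j-1}(\mathbf v)=j(v_j-v_{j+1})$. Thus a vector in $\mathcal C$ is determined by its total and its gaps, and the gaps can be any nonnegative nondecreasing sequence. Since $G_{m-1}(\mathbf x)=\mathbf 1\cdot\mathbf x-mx_m$, the vector is nonnegative exactly when its last gap is at most its total.

*Lemma 1:* If $\mathbf v\in\mathcal C$ and $\sigma\ge0$, then $\Pi_\sigma(\mathbf v)\in\mathcal C$ and $G_j(\Pi_\sigma(\mathbf v))=\min\{G_j(\mathbf v),\sigma\}$.

*Proof:* Let $\mathbf x=(\mathbf v-\lambda\mathbf 1)^+$ be the projection. It is nonincreasing. If $v_{j+1}\ge\lambda$, then $G_j(\mathbf v)=G_j(\mathbf x)\le\sigma$. Otherwise $x_r=0$ for all $r>j$, and $G_j(\mathbf x)=\sigma=\sum_{r\le j}(v_r-\lambda)^+\le G_j(\mathbf v)$. ∎

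Lemma 1 is the sorting rule of [15] in different coordinates; see [16] for related geometry of a single projection. In these coordinates the rule can be iterated.

*Proposition 1:* Let $\mathbf v,\mathbf x[0]\in\mathcal C$. For every nonnegative arrival sequence, the solution of (4) stays in $\mathcal C$ and satisfies

$$G_j(\mathbf x[t+1])=\min\{G_j(\mathbf x[t])+G_j(\mathbf v),\ A[t+1]\}.\tag{6}$$

If $A[0]=0$, and $\sigma_1\le\dots\le\sigma_t$ are the increments of the greatest convex minorant of $A[0],\dots,A[t]$, then

$$\mathbf x[t]=\sum_{k=1}^t\Pi_{\sigma_k}(\mathbf v).\tag{7}$$

*Proof:* Equation (6) follows from Lemma 1 and the linearity of $G_j$ on $\mathcal C$. Let $A[0]=0$ and $u_j=G_j(\mathbf v)$. Iterating (6) gives

$$G_j(\mathbf x[t])=\min_{0\le s\le t}\{A[s]+(t-s)u_j\}.$$

This minimum is unchanged if $A$ is replaced by its convex minorant, so it equals $\sum_k\min\{\sigma_k,u_j\}$. Also, $\sigma_k\ge0$ and $\sum_k\sigma_k=A[t]$. By Lemma 1, the two sides of (7) lie in $\mathcal C$ and have the same gaps and total. ∎

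*Remark:* Each gap obeys its own Lindley recursion. Prices push it up at a constant rate, and a small batch cuts it down. The load balancer is thus an integrator that repeatedly loses what it has accumulated.

Loynes' formula [17] for (6) suggests the definition

$$\varphi(u):=\mathbb E\inf_{k\ge0}\{A[-k]+ku\},\qquad u\ge0.\tag{8}$$

For i.i.d. arrivals, $\varphi(u)=\int_0^\infty\prod_{k\ge0}\mathbb P(A[0]\ge g-ku)\,dg$. We define the *burstiness penalty* of $\mathbf x\in\Delta_a$ by

$$P(\mathbf x):=\sum_{j=1}^{m-1}\frac{\psi(G_j(\mathbf x))}{j(j+1)},\qquad \psi(g):=\int_0^\infty(g-\varphi(u))^+du.\tag{9}$$

*Proposition 2:*

(a) The penalty $P$ is continuous and convex, and it is strictly convex if $b=0$. It satisfies $0\le P\le\frac12\mathbb E(A[0]-b)^2$. It vanishes exactly when every route receives at least $(a-b)/m$.

(b) Let $\mathbf v\in\mathbb R^m$, $u_j=G_j(\mathbf v)$, and $\bar{\mathbf x}\in\Delta_a$. The following are equivalent.

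- (i) $\bar{\mathbf x}$ maximizes $\mathbf v\cdot\mathbf x-P(\mathbf x)$ over $\Delta_a$.
- (ii) $\bar{\mathbf x}$ and $\mathbf v$ are similarly ordered, and
$$G_j(\bar{\mathbf x})=\varphi(u_j)\ \text{ if }u_j>0,\qquad G_j(\bar{\mathbf x})\le b\ \text{ if }u_j=0.\tag{10}$$
- (iii) $\bar{\mathbf x}$ is the mean of a solution of (4) that is jointly stationary with the arrivals.

When these hold, one such solution is the vector $\mathbf X[t]\in\Delta_{A[t]}$ that is ordered like $\bar{\mathbf x}$ and $\mathbf v$ and has gaps

$$G_j(\mathbf X[t])=\begin{cases}\inf_{k\ge0}\{A[t-k]+ku_j\},&u_j>0,\\ G_j(\bar{\mathbf x}),&u_j=0.\end{cases}\tag{11}$$

*Proof:* See Appendix A. ∎

Under fixed prices, then, the stationary mean minimizes $\mathbf q\cdot\mathbf x+P(\mathbf x)/\eta$. Only the guaranteed part $b$ of the traffic can be moved free of penalty. For constant arrivals, $P\equiv0$. For Poisson arrivals, $P$ vanishes only at the equal split.

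### B. Stochastic Network Model

We now let the prices evolve by (1). Let $P_i$ be the penalty of flow $i$, write $P(\mathbf x_I)=\sum_iP_i(\mathbf x_i)$, and set

$$\theta:=\eta K.$$

**FNO Problem With Burstiness Penalty (FNO-$\theta$):**

$$\max\ \ U(\mathbf x_E)-\frac1\theta P(\mathbf x_I)\qquad\text{s.t.}\quad R\mathbf x_E+H\mathbf x_I\le\mathbf c,\tag{12}$$

where $\mathbf x_I$ ranges over splits and $0\le x_e\le M$.

This is a concave program with a compact feasible set and an upper semicontinuous objective. Let $\hat{\mathbf x}=\hat{\mathbf x}(\theta)$ be a solution. Its elastic part is unique, and so is its inelastic part if every $b_i=0$.

Assumption 2 gives Slater's condition. Hence there is a multiplier $\hat{\boldsymbol\alpha}\ge0$ such that $\hat{\mathbf x}$ maximizes the Lagrangian and satisfies complementary slackness [18, Sec. 28]. In particular, $\hat{\mathbf x}_i$ satisfies condition (i) of Proposition 2, with $\mathbf v$ equal to the $i$th block of $-\theta H^T\hat{\boldsymbol\alpha}$. Let $\mathbf X_i[t]$ be the corresponding process (11), whose mean is $\hat{\mathbf x}_i$.

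*Proposition 3:* Under Assumptions 1–4, there is a constant $B$ such that, for all $\eta>0$ and $K>0$,

$$\big\langle\|\mathbf p\|\big\rangle\le B\Big(1+K+\frac1\eta\Big),\qquad \big\langle\|\mathbf x_E-\hat{\mathbf x}_E(\eta K)\|^2\big\rangle\le\frac BK.\tag{13}$$

Furthermore, every inelastic flow with $b_i=0$ satisfies

$$\big\langle\|\mathbf x_i-\mathbf X_i\|\big\rangle\le B\sqrt\eta.\tag{14}$$

*Proof:* See Appendix B. ∎

*Remark:* The proof uses the quadratic Lyapunov function of [1], but centers it at the random process $\mathbf X[t]$. This avoids an error term of order $1/\eta$ that a fixed center would produce. For small gains, (14) describes the traffic on each route slot by slot. Our constant $B$ grows with $1/\pi_i$, so it is large when the smallest batch is rare.

### C. Effect of the Gain

Let $\mathcal Z$ be the set of splits with $P=0$, that is, with $x_i^{(r)}\ge(a_i-b_i)/m_i$ for all $i$ and $r$. We call the network *nondegenerate* if:

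- $R$ has full row rank, as assumed in [1];
- every $x_e^*$ is positive;
- no optimal split of FNO lies in $\mathcal Z$.

For Poisson arrivals, the last condition says that equal splitting is not already optimal.

*Proposition 4:*

(a) We have $\|\hat{\mathbf x}_E(\theta)-\mathbf x_E^*\|^2\le\sum_i\mathbb E(A_i[0]-b_i)^2/(\mu\theta)$. For bounded arrivals, $\|\hat{\mathbf x}_E(\theta)-\mathbf x_E^*\|\le C/\theta$ for a constant $C$. As $\theta\to\infty$, every limit point of $\hat{\mathbf x}_I(\theta)$ minimizes $P$ among the optimal splits of FNO.

(b) As $\theta\to0$, every limit point of $\hat{\mathbf x}_I(\theta)$ minimizes $P$ among the supportable splits. If $\mathcal Z$ contains no supportable split, each such limit point fills some link with inelastic traffic.

(c) Suppose that the network is nondegenerate and that every inelastic flow with several routes has unbounded i.i.d. arrivals. Then $\inf_{0<\theta\le\theta_0}\|\hat{\mathbf x}_E(\theta)-\mathbf x_E^*\|>0$ for every finite $\theta_0>0$.

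*Proof:* See Appendix C. ∎

*Corollary 1:* Let Assumptions 1–4 hold, and let $K\to\infty$ with $\eta=\eta(K)$.

1. If $\eta K\to\infty$, then $\langle\|\mathbf x_E-\mathbf x_E^*\|^2\rangle\to0$. Under the hypotheses of Proposition 4(c), the condition $\eta K\to\infty$ is also necessary.
2. For bounded arrivals, $\langle\|\mathbf x_E-\mathbf x_E^*\|^2\rangle=O\big(K^{-1}+(\eta K)^{-2}\big)$.
3. Let every $b_i=0$ and $\eta K\to0$. If the equal split is supportable, the long-run mean split tends to it. Otherwise, there is a link on which all long-run mean elastic rates tend to zero.
4. Let every $b_i=0$ and let $\eta$ be fixed. The long-run mean split is within $B\sqrt\eta+o(1)$ of the optimal split of FNO that has the least penalty.

Statements about long-run means apply to every limit point of the expected time averages.

*Proof:* Combine Propositions 3 and 4 with the triangle inequality. In items 3 and 4, $P$ is strictly convex, so the limit points in Proposition 4 are unique. In item 3, $\eta\to0$, so the right side of (14) vanishes. ∎

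At $\eta=1$, Propositions 3 and 4(a) give the $O(1/K)$ bound of [1]. For bounded arrivals, item 2 keeps that bound down to $\eta=K^{-1/2}$. The fluid gain $\eta=K^{-2}$ falls under item 3. With Poisson arrivals and a supportable equal split, it reproduces in the limit the mean split of the static policy that [1] uses as its baseline, whatever the utilities are.

## IV. Extension and Limits of the Analysis

### A. Correlated Arrivals

Voice and video traffic is correlated over time. Propositions 1 and 2 already allow this, and the closed-loop limit does as well.

*Proposition 5:* Under Assumptions 1–3, fix $\theta>0$ and let $\eta=\theta/K$. Then

$$\lim_{K\to\infty}\big\langle\|\mathbf x_E-\hat{\mathbf x}_E(\theta)\|^2\big\rangle=0.$$

*Proof:* See Appendix D. ∎

*Remark:* The penalty depends on the direction of time. Consider the periodic patterns $0,1,2,\dots$ and $2,1,0,\dots$, each of period three with a uniformly random phase. They have the same marginal law and autocorrelation. However, (8) gives $\varphi(1)=1$ for the first and $\varphi(1)=2/3$ for the second.

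### B. A Capped Route

Other constraint sets need not give an objective. Let $m=3$, and allow route 1 to carry at most a quarter of each batch. Thus (4) now projects onto $A[t+1]\,Q$, where $Q=\{\mathbf x\in\Delta_1:x^{(1)}\le1/4\}$. Let the arrivals be i.i.d. Bernoulli with mean $\rho$.

*Proposition 6:* For all but countably many $\rho\in(0,1)$, there is no function $P$ such that, for every $\mathbf v$, the stationary mean of this load balancer maximizes $\mathbf v\cdot\mathbf x-P(\mathbf x)$ over $\rho Q$.

*Proof:* Let $\mathbf f_0=0$, and let $\mathbf f_n(\mathbf v)$ be the projection of $\mathbf f_{n-1}(\mathbf v)+\mathbf v$ onto $Q$. Conditioning on the last empty slot shows that the stationary mean is $(1-\rho)\sum_{n\ge1}\rho^n\mathbf f_n(\mathbf v)$. If $P$ existed, this mean would be a continuous subgradient selection of the convex function $\mathbf v\mapsto\max_{\mathbf x}\{\mathbf v\cdot\mathbf x-P(\mathbf x)\}$. It would therefore be a gradient field.

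At $\mathbf v=(-2,9,-7)/32$, we have $\mathbf f_1=(2,5,1)/8$ and $\mathbf f_2=(9,55,0)/64$. Each projection has exactly one active inequality, with a positive multiplier. Near this point, the Jacobian of $\mathbf f_2$ is therefore

$$\mathbf d_2\mathbf d_2^T(I+\mathbf d_1\mathbf d_1^T),\qquad \mathbf d_1=\tfrac1{\sqrt2}(0,1,-1),\quad \mathbf d_2=\tfrac1{\sqrt2}(1,-1,0).$$

This matrix is not symmetric, so $\mathbf f_2$ has a nonzero integral around some closed loop. The integral of the mean around that loop is $1-\rho$ times a nonzero power series with bounded coefficients. Such a series has at most countably many zeros in $(0,1)$. ∎

## V. A Worked Example

Consider two parallel links with capacities 33 and 11. Each carries one elastic flow with utility $\ln x$. One inelastic flow may use either link, and its i.i.d. batches equal 0 or 48 with equal probability. Then $a=24$, and (8) gives $\varphi(u)=12+u/4$ for $24\le u\le48$.

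Write the elastic rates as $(10+d,10-d)$, so that the split is $(23-d,1+d)$. The FNO optimum is $d=0$. Each link price is the reciprocal of its elastic rate, so (10) reads

$$22-2d=\varphi\Big(\frac{2\theta d}{100-d^2}\Big).$$

For $0<d\le2$, this gives $\theta=4(5-d)(100-d^2)/d$. Thus $d\sim2000/\theta$, and the order $1/\theta$ in Proposition 4(a) cannot be improved. Table I lists exact values, with the last row taken from Proposition 4(b).

**TABLE I. Solution of FNO-$\theta$**

| $\theta=\eta K$ | Inelastic split | Elastic rates |
|---|---|---|
| $\to\infty$ | (23, 1) | (10, 10) |
| 1584 | (22, 2) | (11, 9) |
| 576 | (21, 3) | (12, 8) |
| $\to0$ | (13, 11) | (20, 0) |

Now replace the bursty source by the constant source $A[t]\equiv24$, and linearize (1)–(3) at the optimum. The deviations of $p_1-p_2$ and $x^{(1)}-x^{(2)}$ evolve by the matrix

$$\begin{pmatrix}1-100/K&1\\-\eta&1\end{pmatrix},$$

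whose determinant exceeds 1 when $\theta>100$. Linear stability with the constant source therefore requires $\theta\le100$. At any such $\theta$, the bursty source displaces both elastic rates by at least 20% as $K\to\infty$, because $U(\hat{\mathbf x}_E(\theta))$ is nondecreasing in $\theta$ (Appendix C).

## VI. Conclusion

We solved the load balancer of [1] exactly under fixed prices and identified the penalized problem that the joint algorithm solves. The weight of the penalty is $1/(\eta K)$. The analysis confirms the rate bound of [1] at unit gain. It also shows that, with bursty traffic, optimality can depend on running the load balancer much faster than the fluid model suggests.

Several questions remain open. 1) The bound (14) is informative only for small gains, so we do not know which optimal split is selected at $\eta=1$. 2) We have not characterized the constraint sets for which an objective exists. 3) We have not treated hop-by-hop packet forwarding or delayed price information.

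## Appendix A: Proof of Proposition 2

The function $\varphi$ is finite, concave, and nondecreasing. By ergodicity, $\varphi(0)=b$. As $u\downarrow0$, the infimum in (8) decreases to $\inf_kA[-k]$, so $\varphi$ is continuous on all of $[0,\infty)$. That infimum lies between $\min\{A[0],b+u\}$ and $A[0]$. Hence

$$0\le a-\varphi(u)\le\mathbb E(A[0]-b-u)^+.\tag{15}$$

It follows that $\varphi(u)\to a$, that $\psi$ is continuous on $[0,a]$, and that $\psi(a)\le\frac12\mathbb E(A[0]-b)^2$. Also, $\psi(g)=0$ exactly when $g\le b$. Since the weights in (9) sum to less than 1 and the largest gap is $a-m\min_rx^{(r)}$, this proves (a) apart from convexity.

Let $\Phi(u)=\int_0^u\varphi$. Then $\psi(g)=\sup_{u\ge0}\{gu-\Phi(u)\}$. A point $u$ attains this supremum exactly when $u>0$ and $\varphi(u)=g$, or $u=0$ and $g\le b$. Define

$$F(\mathbf v):=\frac am\,\mathbf 1\cdot\mathbf v+\sum_{j=1}^{m-1}\frac{\Phi(G_j(\mathbf v))}{j(j+1)}.$$

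The rearrangement inequality and (5) give

$$\mathbf v\cdot\mathbf x\le P(\mathbf x)+F(\mathbf v),\qquad \mathbf x\in\Delta_a,\tag{16}$$

with equality exactly when $(\mathbf x,\mathbf v)$ satisfies (ii).

Given $\mathbf x$, take $\mathbf v$ ordered like $\mathbf x$, with the nondecreasing gaps

$$u_j=\min\big\{N,\ \inf\{u\ge0:\varphi(u)\ge G_j(\mathbf x)\}\big\}.\tag{17}$$

As $N\to\infty$, we get $\mathbf v\cdot\mathbf x-F(\mathbf v)\to P(\mathbf x)$. Thus $P$ is a supremum of affine functions, and it is convex.

Let $b=0$. The right derivative of $\psi$ at $g\in[0,a)$ is $\max\{u:\varphi(u)\le g\}$. It is strictly increasing, because $\varphi$ takes the value $g$ at this point. So $P$ is strictly convex within each of the finitely many ordering cones. Every segment has a subsegment in one cone, so the convex function $P$ is affine on no segment. This completes (a).

For any $\mathbf v$, the point of $\Delta_a$ that is ordered like $\mathbf v$ and has gaps $\varphi(u_j)$ gives equality in (16). The maximizers in (i) are therefore exactly the equality cases, which proves (i)⇔(ii).

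Assume (ii). The gaps in (11) are nonnegative, nondecreasing in $j$, and at most $A[t]$, so they define $\mathbf X[t]\in\Delta_{A[t]}$. They satisfy (6), so $\mathbf X$ solves (4) by Lemma 1. The process stays in one ordering cone, where the gaps are linear. Hence (10) gives $\mathbb E\mathbf X[t]=\bar{\mathbf x}$, which proves (iii).

Finally, let $\mathbf x[t]$ be any solution as in (iii). Take any pair $(\mathbf x',\mathbf v')$ that satisfies (i), let $\mathbf X'$ be its process (11), and put $\mathbf D=\mathbf x-\mathbf X'$. Projections onto convex sets are firmly nonexpansive, so

$$\|\mathbf D[t+1]\|^2\le\mathbf D[t+1]\cdot(\mathbf D[t]+\mathbf v-\mathbf v').\tag{18}$$

Taking expectations and using stationarity and the Cauchy–Schwarz inequality gives $(\bar{\mathbf x}-\mathbf x')\cdot(\mathbf v-\mathbf v')\ge0$. The pairs $(\mathbf x',\mathbf v')$ form the graph of the subdifferential of $P$, extended by $+\infty$ outside $\Delta_a$. That graph is maximal monotone [18, Cor. 31.5.2], so it contains $(\bar{\mathbf x},\mathbf v)$. This proves (i). ∎

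## Appendix B: Proof of Proposition 3

*Step 1: A pathwise drift inequality.* A *reference* consists of a vector $\bar{\mathbf p}\ge0$, a split $\bar{\mathbf x}$, and a vector $\mathbf v$ such that each pair $(\bar{\mathbf x}_i,\mathbf v_i)$ satisfies condition (i) of Proposition 2. Let $\mathbf X[t]$ collect the processes (11), driven by the actual arrivals. Define

$$\boldsymbol\delta[t]=\mathbf p[t]-\bar{\mathbf p},\qquad \mathbf D[t]=\mathbf x_I[t]-\mathbf X[t],\qquad \boldsymbol\zeta[t]=H(\mathbf X[t]-\bar{\mathbf x}),$$

$$\mathbf n[t]=R\mathbf x_E[t]+H\mathbf x_I[t]-\mathbf c,\qquad \mathbf w=H^T\bar{\mathbf p}+\mathbf v/\eta,$$

$$J[t]=\boldsymbol\delta[t]\cdot(\mathbf c-R\mathbf x_E[t]-H\bar{\mathbf x}).$$

Let $Y[t]=C_0(1+\sum_iA_i[t])$. We can choose $C_0$, independently of $\eta$, $K$, and the reference, so that $Y[t]$ bounds the norms of $\mathbf n[t]$, $\mathbf D[t]$, $H\mathbf D[t]$, and $\boldsymbol\zeta[t]$.

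Since $(\cdot)^+$ is nonexpansive, $\|\boldsymbol\delta[t+1]-\boldsymbol\delta[t]\|\le Y[t]$ and $\|\boldsymbol\delta[t+1]\|\le\|\boldsymbol\delta[t]+\mathbf n[t]\|$. Therefore

$$\tfrac12\|\boldsymbol\delta[t+1]\|^2-\tfrac12\|\boldsymbol\delta[t]\|^2\le-J[t]+\boldsymbol\delta[t]\cdot\boldsymbol\zeta[t]+\boldsymbol\delta[t]\cdot H\mathbf D[t]+\tfrac12Y[t]^2.$$

For $t\ge1$, the vectors $\mathbf x_I[t]$ and $\mathbf X[t]$ are projections onto the same product of simplices. As in (18),

$$\|\mathbf D[t]\|^2\le\mathbf D[t]\cdot\big(\mathbf D[t-1]-\eta H^T\boldsymbol\delta[t-1]-\eta\mathbf w\big).$$

Writing $S[t]=\|\mathbf D[t]-\mathbf D[t-1]\|$ and rearranging gives

$$\boldsymbol\delta[t-1]\cdot H\mathbf D[t]\le\frac{\|\mathbf D[t-1]\|^2-\|\mathbf D[t]\|^2-S[t]^2}{2\eta}+\|\mathbf w\|Y[t].$$

Replacing $\boldsymbol\delta[t-1]$ by $\boldsymbol\delta[t]$ costs at most $Y[t-1]Y[t]$. Define the Lyapunov function

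$$V[t]=\frac12\|\boldsymbol\delta[t]\|^2+\frac1{2\eta}\|\mathbf D[t-1]\|^2,$$

and let $N[t]=\frac12Y[t]^2+Y[t-1]Y[t]$. Adding the two inequalities yields

$$J[t]+\frac{S[t]^2}{2\eta}\le V[t]-V[t+1]+\boldsymbol\delta[t]\cdot\boldsymbol\zeta[t]+N[t]+\|\mathbf w\|Y[t].\tag{19}$$

*Step 2: Two references.* The *optimal reference* is $\bar{\mathbf p}=K\hat{\boldsymbol\alpha}$, $\bar{\mathbf x}=\hat{\mathbf x}_I$, and $\mathbf v=-\theta H^T\hat{\boldsymbol\alpha}$. It has $\mathbf w=0$. Feasibility and complementary slackness give $\boldsymbol\delta[t]\cdot(\mathbf c-R\hat{\mathbf x}_E-H\hat{\mathbf x}_I)\ge0$. Moreover, $\hat{\mathbf x}_E$ is the output of (2) at queue lengths $\bar{\mathbf p}$. Strong concavity then gives

$$J[t]\ge-(R^T\boldsymbol\delta[t])\cdot(\mathbf x_E[t]-\hat{\mathbf x}_E)\ge\mu K\|\mathbf x_E[t]-\hat{\mathbf x}_E\|^2.\tag{20}$$

The *slack reference* has $\bar{\mathbf p}=0$. By Assumption 2, there are a split $\bar{\mathbf x}$ with positive entries and an $\varepsilon\in(0,M)$ such that $H\bar{\mathbf x}+\varepsilon R\mathbf 1\le\mathbf c-\varepsilon\mathbf 1$. All gaps of $\bar{\mathbf x}_i$ are below $a_i$. Hence (17) with $N=\infty$ gives a finite vector $\mathbf v=\tilde{\mathbf v}$ that satisfies (10) and does not depend on $\eta$ or $K$. By (2), $q_e[t](x_e[t]-\varepsilon)\le K(U_e(M)-U_e(\varepsilon))$. With $C_1=\sum_e(U_e(M)-U_e(\varepsilon))$, we get

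$$J[t]\ge\varepsilon\|\mathbf p[t]\|-C_1K,\qquad \|\mathbf w\|=\|\tilde{\mathbf v}\|/\eta.\tag{21}$$

Steps 1 and 2 do not use Assumption 4.

*Step 3: The correlation term.* We sum conditional expectations, as in perturbed Lyapunov function arguments [19]. Let $\mathcal H_s$ be generated by the arrivals up to slot $s$, and let $s<t$.

Recompute $\mathbf X_i[t]$ after replacing those arrivals by an independent copy. The result is independent of $\mathcal H_s$, has mean $\bar{\mathbf x}_i$, and lies in $\Delta_{A_i[t]}$. By (11), it equals $\mathbf X_i[t]$ if $A_i[\tau]=b_i$ for some $s<\tau<t$. The diameter of $\Delta_\sigma$ is at most $\sqrt2\sigma$, so

$$\big\|\mathbb E(\mathbf X_i[t]\mid\mathcal H_s)-\bar{\mathbf x}_i\big\|\le\sqrt2\,a_i(1-\pi_i)^{t-s-1}.$$

Write $\boldsymbol\delta[t]=\boldsymbol\delta[0]+\sum_{s=0}^{t-1}(\boldsymbol\delta[s+1]-\boldsymbol\delta[s])$. The first term is deterministic, and $\mathbb E\boldsymbol\zeta[t]=0$. The $s$th increment is $\mathcal H_s$-measurable and has norm at most $Y[s]$. Hence

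$$\big|\mathbb E(\boldsymbol\delta[t]\cdot\boldsymbol\zeta[t])\big|\le B_0:=\sqrt2\,\|H\|\,\mathbb EY[0]\sum_i\frac{a_i}{\pi_i}.$$

*Step 4: The bounds.* Average (19) over time, using $V\ge0$ and $\mathbb EV[1]<\infty$. With $B_1=B_0+\frac32\mathbb EY[0]^2$, this gives

$$\Big\langle J+\frac{S^2}{2\eta}\Big\rangle\le B_1+\|\mathbf w\|\,\mathbb EY[0].$$

Substituting (21) and (20) proves the two bounds in (13). For the optimal reference, we also obtain $\langle S^2\rangle\le2\eta B_1$.

Let $b_i=0$, and let $\mathcal E_{s,t}$ be the event that $A_i[\tau]>0$ for all $s\le\tau\le t$. Since $\mathbf D_i[\tau]=0$ whenever $A_i[\tau]=0$,

$$\|\mathbf D_i[t]\|\le\mathbb 1_{\mathcal E_{1,t}}\|\mathbf D_i[0]\|+\sum_{s=1}^t\mathbb 1_{\mathcal E_{s,t}}S[s].$$

We have $\mathbb P(\mathcal E_{s,t})=(1-\pi_i)^{t-s+1}$ and $\sum_{k\ge1}(1-\pi_i)^{k/2}\le2/\pi_i$. Applying the Cauchy–Schwarz inequality to each term, and then to the time average, gives

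$$\langle\|\mathbf D_i\|\rangle\le\frac2{\pi_i}\sqrt{\langle S^2\rangle}\le\frac2{\pi_i}\sqrt{2\eta B_1}.$$

This proves (14). ∎

## Appendix C: Proof of Proposition 4

(a) Let $\mathbf x_I^*$ be any optimal split of FNO. The two problems have the same feasible set. Strong concavity and the optimality of $\hat{\mathbf x}$ in (12) give

$$\frac\mu2\|\hat{\mathbf x}_E-\mathbf x_E^*\|^2\le U(\mathbf x_E^*)-U(\hat{\mathbf x}_E)\le\frac{P(\mathbf x_I^*)-P(\hat{\mathbf x}_I)}\theta.\tag{22}$$

Together with Proposition 2(a), this proves the first bound. It also shows that $P(\hat{\mathbf x}_I)\le P(\mathbf x_I^*)$, and the claim about limit points follows by continuity.

For bounded arrivals, (15) gives $\varphi_i(u)=a_i$ for all large $u$, so $P$ is Lipschitz. The optimal splits are those with $H\mathbf x_I\le\mathbf c-R\mathbf x_E^*$, and $\hat{\mathbf x}_I$ violates these inequalities by at most $\|R(\hat{\mathbf x}_E-\mathbf x_E^*)\|$. By Hoffman's theorem [20], the distance to a fixed nonempty polyhedron is at most a constant times the constraint violation. We can thus choose $\mathbf x_I^*$ within $C'\|\hat{\mathbf x}_E-\mathbf x_E^*\|$ of $\hat{\mathbf x}_I$. Then (22) gives the bound $C/\theta$.

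(b) Let $\tilde{\mathbf x}$ be a split with $H\tilde{\mathbf x}<\mathbf c$. It is feasible together with elastic rates $\varepsilon\mathbf 1$ for some $\varepsilon>0$. Hence

$$P(\hat{\mathbf x}_I)\le P(\tilde{\mathbf x})+\theta\sum_e(U_e(M)-U_e(\varepsilon)).$$

Such splits are dense among the supportable ones, so every limit point minimizes $P$ over that set. A limit point that fills no link is a local minimizer of $P$ among all splits. By convexity it is a global minimizer, so it lies in $\mathcal Z$.

(c) Let $\hat U(\theta)=U(\hat{\mathbf x}_E(\theta))$. Adding the optimality inequalities for the objectives $\theta U-P$ and $\theta'U-P$ gives $(\theta'-\theta)(\hat U(\theta')-\hat U(\theta))\ge0$. So $\hat U$ is nondecreasing, for any network. Since $U$ is continuous at $\mathbf x_E^*$, it suffices to show that $\hat U(\theta_0)<U(\mathbf x_E^*)$.

Suppose not. Then $\hat{\mathbf x}(\theta_0)$ solves FNO, and $\hat{\mathbf x}_E=\mathbf x_E^*$. Let $\boldsymbol\alpha^*$ be a multiplier of FNO. Since $0<x_e^*<M$, we have $R^T\hat{\boldsymbol\alpha}=\nabla U(\mathbf x_E^*)=R^T\boldsymbol\alpha^*$. The rank condition gives $\hat{\boldsymbol\alpha}=\boldsymbol\alpha^*$.

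Consider a flow $i$ with several routes. For every $u$, the event $A_i[0]>A_i[-1]+u$ has positive probability, so $\varphi_i(u)<a_i$. By (10), $\hat{\mathbf x}_i$ uses every route. A solution of FNO uses only routes of least price under $\boldsymbol\alpha^*$, so all routes of flow $i$ have the same price. Thus every $u_j=0$, and (10) gives $P_i(\hat{\mathbf x}_i)=0$. Flows with one route have no penalty. Hence $\hat{\mathbf x}_I\in\mathcal Z$, which contradicts nondegeneracy. ∎

## Appendix D: Proof of Proposition 5

Take either reference of Appendix B. Since $\theta$ is fixed, the process $\boldsymbol\zeta$ does not depend on $K$. It is stationary and ergodic, with mean zero.

Fix $\Lambda\ge1$, and let $W[t]=(\Lambda^2K^2+\|\boldsymbol\delta[t]\|^2)^{1/2}$. We divide (19) by $W[t]$ and average term by term. Below, $o(1)$ refers to $K\to\infty$.

First,

$$\frac{\|\boldsymbol\delta[t]\|^2-\|\boldsymbol\delta[t+1]\|^2}{2W[t]}\le W[t]-W[t+1],$$

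which telescopes and has nonpositive long-run average.

Second, $|1/W[t+1]-1/W[t]|\le K^{-1}\min\{1,Y[t]/K\}$. Summation by parts and dominated convergence give

$$\Big\langle\frac{\|\mathbf D[t-1]\|^2-\|\mathbf D[t]\|^2}{2\eta W[t]}\Big\rangle\le\frac1{2\theta}\,\mathbb E\big(Y[0]^2\min\{1,Y[0]/K\}\big)=o(1).$$

Third, $\boldsymbol\xi[t]=\boldsymbol\delta[t]/W[t]$ satisfies $\|\boldsymbol\xi[t]\|\le1$ and $\|\boldsymbol\xi[t+1]-\boldsymbol\xi[t]\|\le Y[t]/K$. Divide time into blocks of length $\ell=\lceil\sqrt K\rceil$, and freeze $\boldsymbol\xi$ at the start of each block. The mean ergodic theorem gives

$$\langle\boldsymbol\xi\cdot\boldsymbol\zeta\rangle\le\mathbb E\Big\|\frac1\ell\sum_{t=1}^\ell\boldsymbol\zeta[t]\Big\|+\frac{\ell\,\mathbb EY[0]^2}K=o(1).$$

Finally, $\langle N/W\rangle=O(1/K)$. Altogether,

$$\Big\langle\frac JW\Big\rangle\le\frac{\|\mathbf w\|\,\mathbb EY[0]}{\Lambda K}+o(1).\tag{23}$$

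For the slack reference, $\|\mathbf p\|/W\ge1/\sqrt2$ whenever $\|\mathbf p\|\ge\Lambda K$. By (21) and (23),

$$\big\langle\mathbb 1\{\|\mathbf p\|\ge\Lambda K\}\big\rangle\le\frac{C_2}\Lambda+o(1),$$

where $C_2$ depends on neither $\Lambda$ nor $K$.

For the optimal reference, $W\le(2\Lambda+\|\hat{\boldsymbol\alpha}\|)K$ whenever $\|\mathbf p\|<\Lambda K$. By (20) and (23),

$$\big\langle\|\mathbf x_E-\hat{\mathbf x}_E\|^2\,\mathbb 1\{\|\mathbf p\|<\Lambda K\}\big\rangle=o(1).$$

The elastic rates are bounded by $M$. Combining the last two estimates, and letting $K\to\infty$ and then $\Lambda\to\infty$, completes the proof. ∎

## References

[1] R. Li, A. Eryilmaz, L. Ying, and N. B. Shroff, "A unified approach to optimizing performance in networks serving heterogeneous flows," *IEEE/ACM Trans. Netw.*, vol. 19, no. 1, 2011.

[2] F. P. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

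[3] S. H. Low and D. E. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Trans. Netw.*, vol. 7, no. 6, 1999.

[4] A. Eryilmaz and R. Srikant, "Fair resource allocation in wireless networks using queue-length-based scheduling and congestion control," in *Proc. IEEE INFOCOM*, 2005.

[5] M. J. Neely, E. Modiano, and C. Li, "Fairness and optimal stochastic control for heterogeneous networks," in *Proc. IEEE INFOCOM*, 2005.

[6] M. Wang and D. P. Bertsekas, "Stochastic first-order methods with random constraint projection," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

[7] P. Bianchi, W. Hachem, and A. Salim, "A constant step forward-backward algorithm involving random maximal monotone operators," arXiv:1702.04144.

[8] N. Hermer, D. R. Luke, and A. Sturm, "Nonexpansive Markov operators and random function iterations for stochastic fixed point problems," *J. Convex Anal.*, vol. 30, 2023.

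[9] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.*, vol. 262, 2012.

[10] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[11] R. G. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Trans. Commun.*, vol. 25, no. 1, 1977.

[12] S. R. Balseiro, V. S. Mirrokni, and B. Wydrowski, "Load balancing with network latencies via distributed gradient descent," arXiv:2504.10693.

[13] X. Lin and N. B. Shroff, "Utility maximization for communication networks with multipath routing," *IEEE Trans. Autom. Control*, vol. 51, no. 5, 2006.

[14] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics Part II: The subgradient method," arXiv:1707.07351.

[15] M. Held, P. Wolfe, and H. P. Crowder, "Validation of subgradient optimization," *Math. Program.*, vol. 6, 1974.

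[16] A. González-Sanz, M. Nutz, and A. Riveros Valdevenito, "Monotonicity in quadratically regularized linear programs," arXiv:2408.07871.

[17] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[19] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer, 2003.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
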